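# Optimizing Tail Risk Globally via Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-ratio methods can optimize tail risk when the decision changes the distribution of the payoff, but their usual guarantees are local. We give one that finds a global optimum under the classical convexity hypothesis of probabilistic programming, using only a simulator. Suppose that the probability of meeting each target is log-concave in the decision $x\in\mathbb R^d$, or $s$-concave for some finite $s$, and that some decision fails with probability at most $\alpha$. Then $\tilde O(d^3/(\alpha\epsilon^2))$ simulations yield a decision whose failure probability is within $\epsilon\alpha$ of the minimum. No smoothness, Lipschitz bound, moment condition or feasible starting point is needed. The dependence on $\alpha$ and $\epsilon$ is optimal up to logarithms, and at $s=-\infty$ exponentially many simulations are necessary. The same bound follows for the Value at Risk and, in convex programs, for the Conditional Value at Risk. A special case is an efficient algorithm with regret $\tilde O(d^{3/2}\sqrt T)$ for stochastic convex bandits on an arbitrary convex body.

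## 1 Introduction

A decision $x\in\mathbb R^d$ produces a random payoff $R_x$. Three standard measures of its lower tail are the failure probability, the Value at Risk (VaR), and the Conditional Value at Risk (CVaR; Rockafellar and Uryasev 2000):

$$q(x,s)=\Pr(R_x<s),\qquad \nu_\alpha(x)=\max\{s:q(x,s)\le\alpha\},$$

$$\Phi_\alpha(x)=\max_v\big\{v-\alpha^{-1}\mathbb E(v-R_x)_+\big\}.\tag{1}$$

Tamar, Glassner and Mannor (2015) showed how to optimize such a criterion when the parameters control the distribution. Their method estimates a quantile from a batch and takes a likelihood-ratio (LR) gradient step on the samples below it. They prove asymptotic convergence to a local optimum under smoothness assumptions. We ask when a method of this kind can reach a *global* optimum, and how many samples it needs.

The natural hypothesis comes from Prékopa and Borell. In many queueing, allocation and control models, the success probability $1-q(x,s)$ is log-concave in $x$, or has a convex negative power. This makes chance constraints convex, but it does not supply a convex loss that can be sampled. The failure probability is not convex, may jump, and may equal one on almost all of the search region. Its convex transforms are unbounded, and may be infinite outside an unknown set.

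We show that this hypothesis is nevertheless enough for a simple LR method. It samples decisions from a Gaussian, re-runs those that fall below an empirical VaR, and moves the Gaussian away from them. Its sample complexity is $\tilde O(d^3/(\alpha\epsilon^2))$. The main step is an inequality showing that the error caused by truncating a convex loss is paid for by a decrease in the volume of the Gaussian. We then derive guarantees for the VaR, the CVaR and convex bandits, and prove lower bounds.

**Related Work.** LR methods for quantiles were studied by Jiang, Peng and Hu (2022). Greenberg et al. (2022) showed that the CVaR gradient can become stuck.

Scenario methods (Calafiore and Campi 2006), convex approximations (Nemirovski and Shapiro 2006) and sample approximations (Luedtke and Ahmed 2008) treat chance constraints with access to the constraint functions. The first two are conservative, and the third is generally nonconvex. Given an interior point, one can combine Monte Carlo with optimization from a weak membership oracle (Grötschel, Lovász and Schrijver 1988), paying polynomially for the accuracy of that oracle. Kannan, Mount and Tayur (1995) gave a random-walk method for monotone feasible sets. We know of no earlier $\sqrt T$ regret bound, or comparable sample bound, for the whole class considered here.

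The closest technical work concerns convex bandits. Belloni et al. (2015) use $\tilde O(d^{7.5}/\epsilon^2)$ samples. Lattimore and György (2023) obtain regret $\tilde O(d^{3/2}\sqrt T+d^3)$ for losses that are convex and Lipschitz on all of $\mathbb R^d$. For bounded convex losses on a known body, Fokkema et al. (2024) obtain between $d^{3/2}\sqrt T$ and $d^{7/4}\sqrt T$, up to logarithms, depending on the geometry and the computation allowed. Cardoso and Xu (2019) treat the CVaR of convex losses. None of these results applies directly to a failure probability.

We borrow several ideas. The Gaussian update has the form of exponential natural evolution strategies (Glasmachers et al. 2010). The slow covariance rate, and the argument that keeps the optimum inside a focus ellipsoid, follow Lattimore and György (2023). The moving threshold comes from the cross-entropy method (de Boer et al. 2005), and re-running until success is inverse sampling (Haldane 1945). The new ingredient is Proposition 1.

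## 2 A Gradient Inequality for Tail Probabilities

We first state the model, and then the inequality that replaces convexity in the analysis.

### 2.1 Setting

On input $x$, a simulator returns an independent copy of the real random variable $R_x$. Fix a target $\nu$, and write $q(x)=q(x,\nu)$ and $q^*=\inf_x q(x)$.

**Assumption 1.** For some integer $\kappa\ge1$ and every $s\le\nu$, the function
$$W(x,s)=(1-q(x,s))^{-\kappa}-1\in[0,\infty]$$
is convex in $x$.

For $\kappa=1$ this says that the odds of failure are convex, which is weaker than log-concavity of $1-q$. By the Prékopa–Borell theorem, Assumption 1 holds whenever $R_x=g(x,Y)$, where $g$ is jointly quasi-concave and $Y$ has a $(-\kappa)$-concave law (Borell 1975; Prékopa 1995). The case $\kappa=1$ includes all log-concave laws and all multivariate Student laws with at least one degree of freedom.

**Assumption 2.** If $X$ is a nondegenerate Gaussian vector, then $R_X$ has no atom below $\nu$.

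**Assumption 3.** We have $q^*\le\alpha\le1/10$. The set $D=\{x:q(x)\le1/2\}$ lies in the unit ball and contains a ball of radius $r$.

The algorithm knows $\kappa$, $\alpha$ and $r$, but no point of $D$. The radius enters only through $\log(1/r)$.

The following construction will be used several times. Let $K$ be a convex body and $f:K\to[0,1/2]$. Take $\nu=1$ and

$$R_x=\begin{cases}-\operatorname{dist}(x,K)&\text{if }x\notin K,\\ \text{uniform on }(0,1)&\text{with probability }f(x),\text{ if }x\in K,\\ 1&\text{with probability }1-f(x),\text{ if }x\in K.\end{cases}\tag{2}$$

For $s\in[0,1]$, $q(x,s)$ equals $sf(x)$ on $K$ and one outside $K$. For $s<0$, $1-q(\cdot,s)$ is the indicator of a convex set. Thus $D=K$ and Assumption 2 holds. If $f$ is convex, Assumption 1 holds with $\kappa=1$.

### 2.2 The Inequality

For a horizon $T\ge2$, set
$$J=\lceil C_\kappa\log(2dT/r)\rceil,\qquad k=J^3,\qquad M=J^{4\kappa},\qquad\rho=dMJ^3,$$
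where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$. Constants in $O(\cdot)$ depend only on $\kappa$, and $\tilde O(\cdot)$ also hides powers of logarithms. By the choice of $C_\kappa$, each fixed polynomial in $d,T,J$ that occurs below is at most $e^J/T$.

We truncate the power series of $(1-q)^{-\kappa}-1$:
$$\psi(q)=\sum_{j=1}^k\binom{j+\kappa-1}{j}q^j .$$
On $[0,1]$, the function $\psi$ is convex and has slope at least one. Also $\psi(1)=\binom{k+\kappa}{\kappa}-1\le M$.

**Proposition 1.** *Let $W:\mathbb R^d\to[0,\infty]$ be convex, let $q=1-(1+W)^{-1/\kappa}$, and let $\ell=\psi(q)$. Let $\xi\sim\mathcal N(0,I)$, assume $\mathbb Eq(\xi)\le0.13$, and put*
$$b=\mathbb E[\ell(\xi)\xi],\qquad H=\mathbb E[\ell(\xi)(\xi\xi^\top-I)].$$
*If $|z|\le\rho$ and $W(z)\le10^\kappa$, then*
$$z\cdot b+\frac{z^\top Hz}{J\rho}-M\operatorname{tr}H\ \le\ W(z)-\mathbb E\ell(\xi)+\frac1T.\tag{3}$$

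The proof is in Appendix A. The quantities $b$ and $H$ are the LR gradients of $\mathbb E\ell$ with respect to the mean and the scale matrix of the Gaussian. The first two terms of (3) describe how a gradient step changes the normalized distance to a good decision $z$. The third describes the change in volume. Although $\ell$ is not convex, these terms together control the optimality gap.

## 3 A Tail Sampling Algorithm

Set
$$\eta=\min\Big\{\frac1{J\rho},\sqrt{\frac d{\alpha T}}\Big\},\qquad\gamma=\frac{\eta}{J\rho}.$$

**Algorithm `TailSGD`.** Start with $m_0=0$ and $A_0=I$. For $t=0,\dots,T-1$:

1. Simulate once at each of $J^2$ independent points drawn from $\mathcal N(m_t,A_tA_t^\top)$. Let $v_t$ be the $\lceil J^2/8\rceil$-th smallest payoff, and set $\nu_t=\min\{v_t,\nu\}$.
2. Draw $\xi_t\sim\mathcal N(0,I)$ and set $X_t=m_t+A_t\xi_t$. Simulate at $X_t$ until a payoff is at least $\nu_t$, but at most $k$ times. If $n_t$ of these payoffs are below $\nu_t$, set $w_t=\binom{n_t+\kappa}{\kappa}-1$.
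3. Update
$$m_{t+1}=m_t-\eta w_tA_t\xi_t,\qquad A_{t+1}=A_t\exp\big(-\gamma w_t(\xi_t\xi_t^\top-I)\big).$$

Return the average $\hat x$ of the $m_t$ over rounds with $\nu_t=\nu$, or $0$ if there are none.

For $\kappa=1$ the weight is simply the number of failures. In general $w_t=\sum_{j=1}^{n_t}\binom{j+\kappa-1}{j}$, so
$$0\le w_t\le M,\qquad\mathbb E[w_t\mid X_t,\nu_t]=\psi(q(X_t,\nu_t)).\tag{4}$$
Step 3 therefore uses unbiased estimates of the $b$ and $H$ in Proposition 1.

Each round makes $\tilde O(1)$ simulations. It takes $\tilde O(d^2)$ arithmetic operations, because the matrix exponential is a scalar multiple of a rank-one modification of $I$. Payoffs are only compared with one another and with $\nu$.

## 4 Global Optimization

Let $\Delta_t=\mathbb E_\xi\,q(m_t+A_t\xi)-q^*$ be the excess failure probability of the sampling distribution in round $t$.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-1/T$,*
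$$\sum_{t<T}\Delta_t=\tilde O\big(d^{3/2}\sqrt{\alpha T}+d^3\big),\qquad q(\hat x)-q^*=\tilde O\Big(\sqrt{\frac{\alpha d^3}T}+\frac{d^3}T\Big).$$
*In particular, for $\epsilon\in(0,1]$, $\tilde O(d^3/(\alpha\epsilon^2))$ simulations suffice to obtain $q(\hat x)\le q^*+\epsilon\alpha$.*

The proof is in Appendix B. The next result, proved in Appendix C by standard arguments, shows that the dependence on $\alpha$ and $\epsilon$ is optimal. It also shows that convexity of the chance constraints alone would not suffice.

**Proposition 3.**

*(a) Let $\epsilon\le1/16$. An algorithm that guarantees $\mathbb Eq(\hat x)\le q^*+\epsilon\alpha$ under Assumptions 1–3, with $\kappa=r=1$, needs $\Omega(d^2/(\alpha\epsilon^2))$ simulations.*

*(b) Suppose Assumption 1 is weakened to convexity of every set $\{x:q(x,s)\le\beta\}$ with $s\le\nu$. Then finding a point with $q(\hat x)<q^*+1/10$, with probability at least $1/2$, needs at least $\frac12(3/2)^d-1$ simulations.*

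The problem is thus polynomial at every fixed finite level of Borell's concavity hierarchy, and exponential at its endpoint, quasi-concavity.

## 5 Application to VaR, CVaR and Convex Bandits

### 5.1 Value at Risk

**Corollary 4.** *Let Assumptions 1–3 hold for an unknown target $\nu^\circ$ in a known interval $[\nu_-,\nu_+]$. Suppose that $\{x:q(x,\nu_-)\le1/2\}$ lies in the unit ball. For $\epsilon\in(0,1]$ and $\delta>0$, $\tilde O(d^3/(\alpha\epsilon^2))$ simulations yield, with probability at least $0.99$, a decision satisfying*
$$\nu_{(1+\epsilon)\alpha}(\hat x)\ge\nu^\circ-\delta .$$
*The ratio $(\nu_+-\nu_-)/\delta$ enters only through logarithms.*

The main case is $\nu^\circ=\max_x\nu_\alpha(x)$.

*Proof.* To test a target $s$, run `TailSGD` with that target and accuracy $\epsilon/4$. Then estimate $q(\hat x,s)$ from $\tilde O(1/(\alpha\epsilon^2))$ fresh samples, and accept if the estimate is at most $(1+\epsilon/2)\alpha$. Test $\nu_-$ first and then bisect.

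The assumptions hold for all $s\in[\nu_-,\nu^\circ]$. By Theorem 2, Chernoff's bound and a union bound, with probability at least $0.99$ every tested $s\le\nu^\circ$ is accepted, and every accepted pair satisfies $q(\hat x,s)\le(1+\epsilon)\alpha$. Once the interval has length at most $\delta$, its accepted lower end is at least $\nu^\circ-\delta$. ∎

For example, consider finitely many customers, with Poisson arrivals, passing through $d$ queues in series. Customer $i$ has service time $e^{x_j+Z_{ij}}$ at station $j$. Let the $Z_{ij}$ be independent and log-concave, as they are for gamma, Weibull, lognormal and Pareto service times. The largest sojourn time is a maximum of sums of service times minus sums of interarrival times, so it is jointly convex in $x$ and the noise. The capacity cost $\sum_jc_je^{-x_j}$ is also convex. Minus their sum is therefore a payoff satisfying Assumption 1, even when it has no mean.

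### 5.2 Convex Bandits

**Corollary 5.** *Let $K$ be a convex body that lies in the unit ball and contains a ball of radius $r$. A query at $x\in K$ returns an independent observation in $[0,1]$ with mean $f(x)$. Suppose that $f$ is convex and $\inf f\le a$ for a known $a\in(0,1]$. Then $\tilde O(T)$ queries give, with probability at least $1-1/T$,*
$$f(\hat x)-\inf f=\tilde O\big(\sqrt{ad^3/T}+d^3/T\big).$$
*The expected regret over the first $T$ queries is $\tilde O(d^{3/2}\sqrt T)$. Each query costs $O(d^2)$ operations and one evaluation of the distance to $K$.*

*Proof.* Simulate (2) for the function $f/10$, by tossing a coin whose bias is one tenth of the observation. Apply Theorem 2 with $\alpha=a/10$. When a requested point lies outside $K$, play any point of $K$ and ignore the observation. Replace an infeasible output in the same way. In all cases, the excess loss is at most ten times the value of $q-q^*$ at the requested point.

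The conditional expected regret of round $t$ is therefore at most $10(J^2+J^3)\Delta_t$, and the total is $\tilde O(d^{3/2}\sqrt T+d^3)$. The second term is dominated when $T\ge d^3$. When $T<d^3$, the trivial bound $T$ suffices. ∎

This reaches the lower end of the range in Fokkema et al. (2024) for every body, without first putting the body in a special position.

### 5.3 Conditional Value at Risk

**Corollary 6.** *Let $K$ be as above and $R_x\in[0,1]$. Suppose that $\mathbb E(v-R_x)_+$ is jointly convex on $K\times[0,1]$, as it is when $R_x=g(x,Y)$ with $g$ concave in $x$. For any $\alpha,\epsilon\in(0,1]$, $\tilde O(d^3/(\alpha\epsilon^2))$ simulations give $\Phi_\alpha(\hat x)\ge\sup_K\Phi_\alpha-\epsilon$ with probability at least $0.99$.*

*Proof.* Rescale $K\times[0,1]$ into the unit ball. Apply Corollary 5 to the observation $\alpha(1-v)+(v-R_x)_+$, which lies in $[0,1]$. Its mean $f(x,v)$ is convex. By (1), $\min_vf(x,v)=\alpha(1-\Phi_\alpha(x))$. We may therefore take $a=\alpha$, and an error of $\epsilon\alpha$ in $f$ gives an error of at most $\epsilon$ in $\Phi_\alpha$. ∎

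Here the baseline $v$ is sampled jointly with the decision, whereas Tamar, Glassner and Mannor use one VaR baseline for all samples. Appendix D shows that with one baseline, the natural gradient can stall on a one-dimensional problem with two scenarios.

## 6 Conclusion and Future Work

The convexity hypothesis of Prékopa and Borell suffices for an LR method to optimize tail probabilities and quantiles globally, with optimal dependence on the risk level and the accuracy. The same method optimizes the CVaR of convex programs.

We have not determined the optimal power of $d$: our bounds place it between two and three. The constants and logarithmic factors are far from optimized. The results also do not cover general policy classes in Markov decision processes, where Assumption 1 can fail.

## A Proof of Proposition 1

Let $\mathsf N$ and $\varphi$ be the standard normal distribution function and density. For a convex set $C$, write $t(C)=\mathsf N^{-1}(\Pr(\xi\in C))$. We use the Ehrhard–Borell inequality (Ehrhard 1983; Borell 2008): for convex sets $C,C'$ of positive Gaussian measure,
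$$t(aC+a'C')\ge a\,t(C)+a'\,t(C')\quad\text{if }a,a'>0,\ a+a'\ge1,\ |a-a'|\le1.\tag{5}$$

Set
$$B=10^\kappa,\qquad c=(B+1)J,\qquad K=\{W\le c\},\qquad\pi=\Pr(\xi\notin K).$$
Call a term *negligible* if it is $O(M(d+\rho)e^{-J})$. A fixed number of such terms sum to at most $1/T$.

By Markov's inequality,
$$\Pr(W(\xi)>B)\le\Pr(q(\xi)>0.9)\le0.13/0.9<1-\mathsf N(1).\tag{6}$$
It follows that $\{W\le B\}$ contains the closed unit ball. Otherwise this convex set would lie in a half-space of Gaussian measure at most $\mathsf N(1)$.

**Step 1: making the loss exactly convex on $K$.** On $K$ we have $1-q\ge1/(1+c)$. Using $q^j\le q^{k/2}q^{j/2}$ for $j>k$, and $1-\sqrt q\ge(1-q)/2$, we obtain
$$0\le W-\psi(q)\le q^{k/2}(1-\sqrt q)^{-\kappa}\le e^{-k/(2+2c)}\,2^\kappa(1+c)\le e^{-J}.\tag{7}$$

Replace $\ell$ by the function equal to $W$ on $K$ and to $\max\{c,\psi(q)\}$ outside $K$. By (7) and the monotonicity of $\psi$, this changes $\ell$ by at most $e^{-J}$ everywhere. Both sides of (3) change negligibly.

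From now on $\ell$, $b$ and $H$ refer to the modified function. It takes values in $[0,M]$ and is a nondecreasing function of $W$. Put $h=\operatorname{tr}H$.

**Step 2: the trace controls the mass outside $K$.** We claim that
$$h\ge J\pi-e^{-J}.\tag{8}$$

Taking $C=C'$ and $a=a'$ in (5) gives $t(\lambda C)\ge\lambda t(C)$ for $\lambda\ge1$. Differentiating $\Pr(\xi\in\lambda C)$ at $\lambda=1$ yields
$$\mathbb E[(d-|\xi|^2)\mathbf 1_C]\ge t(C)\varphi(t(C)).$$
When $C$ has measure zero or one, both sides are read as zero.

The sets $\{\ell\le s\}$ are convex. For $s\ge c$ they contain $K$, so they have $t>1$ by (6). For $s<c$ they equal $\{W\le s\}$. Writing $t_s=t(\{W\le s\})$, we get
$$h=\int_0^M\mathbb E\big[(d-|\xi|^2)\mathbf 1_{\{\ell\le s\}}\big]\,ds\ \ge\ \int_0^ct_s\varphi(t_s)\,ds.$$

Define $Q(\tau)=\inf\{s\ge0:t_s\ge\tau\}\in[0,\infty]$. Then $Q(\tau)\le s$ exactly when $\tau\le t_s$. The function $Q$ is nondecreasing, and it is convex by (5) with $a+a'=1$. By (6), $Q(1)\le B$ and $t_c>1$.

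Let $\tau$ now be standard normal. Since $t\varphi(t)=\mathbb E[(\tau^2-1)\mathbf 1_{\{\tau>t\}}]$, Fubini's theorem gives
$$h\ge\mathbb E\big[(\tau^2-1)\min\{Q(\tau),c\}\big].$$

Let $L$ be the affine function that agrees with $Q$ at $\pm1$. Then $\mathbb E[(\tau^2-1)L(\tau)]=0$, and $L(\tau)\le B\tau$ for $\tau\ge1$. Convexity gives $(\tau^2-1)(Q(\tau)-L(\tau))\ge0$. Subtract $L$ and discard the region $\tau\le t_c$, where $Q\le c$. This leaves
$$h\ge\mathbb E\big[(\tau^2-1)(c-B\tau)\mathbf 1_{\{\tau>t_c\}}\big]\ge J\,t_c\varphi(t_c)-B\,\mathbb E\big[\tau^3\mathbf 1_{\{\tau>J\}}\big],$$
where we used $c-B\tau\ge J-B\tau\mathbf 1_{\{\tau>J\}}$. Finally, $\pi=1-\mathsf N(t_c)\le t_c\varphi(t_c)$ because $t_c>1$. This proves (8).

Put $\bar h=h+2e^{-J}$, so that $\bar h\ge J\pi+e^{-J}>0$. For every unit vector $e$,
$$\big|\mathbb E[(e\cdot\xi)\mathbf 1_K]\big|=\big|\mathbb E[(e\cdot\xi)\mathbf 1_{K^c}]\big|\le J\pi+e^{-J}\le\bar h.\tag{9}$$

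**Step 3: a positive functional.** For $y\in K$, $x\in\mathbb R^d$ and $\delta\in(0,1)$,
$$\ell(x)-\ell(x+\delta(y-x))\ge\delta\,(\ell(x)-W(y))\mathbf 1_K(x).$$
For $x\in K$ this is convexity. For $x\notin K$, moving toward $y$ cannot increase $W$, so it cannot increase $\ell$.

Multiply by a nonnegative Lipschitz function $u(x)$ and integrate against the Gaussian density. In the second term, change variables to $x+\delta(y-x)$. Divide by $\delta$ and let $\delta\downarrow0$. Since $\ell$ is bounded, dominated convergence gives $P_y(u)\ge0$, where $P_y$ is the linear functional
$$P_y(u)=\mathbb E\Big[\ell(\xi)\Big\{\big((\xi-y)\cdot\xi-d\big)u-(\xi-y)\cdot\nabla u\Big\}\Big]-\mathbb E\big[u\,(\ell-W(y))\mathbf 1_K\big].$$

Both $0$ and $z$ belong to $K$. Taking $y=z$ and $u=1$, and using $M\pi\le M\bar h/J$, gives
$$z\cdot b=h-P_z(1)-\mathbb E[(\ell-W(z))\mathbf 1_K]\le W(z)-\mathbb E\ell-P_z(1)+\Big(1+\frac MJ\Big)\bar h.\tag{10}$$

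Since $0\le W\le B$ on the unit ball, $W$ has a subgradient of norm at most $B$ at the origin. Hence (9) gives
$$P_0(1)=h-\mathbb E[(\ell-W(0))\mathbf 1_K]\le(B+1)\bar h.\tag{11}$$

**Step 4: the quadratic term.** Write $z=|z|e$ with $|e|=1$, and take $u(x)=e\cdot x$. By the definition of $P_y$,
$$z^\top He=P_0(u)-P_z(u)+(W(z)-W(0))\,\mathbb E[u\mathbf 1_K].$$
For $y\in\{0,z\}$, positivity gives
$$|P_y(u)|\le JP_y(1)+P_y\big((|u|-J)_+\big).$$
The function $(|u|-J)_+$ and its gradient have Gaussian $L^2$ norm at most $e^{-J}$. The last term is therefore negligible, by Cauchy–Schwarz. Using (9), (11), $|W(z)-W(0)|\le B$ and $|z|\le\rho$, we obtain
$$\frac{z^\top Hz}{J\rho}\le P_z(1)+(2B+1)\bar h+\text{negligible}.$$

Add this to (10). The terms $P_z(1)$ cancel, and the coefficient of $\bar h$ is $2B+2+M/J\le M$. Since $\bar h>0$ and $M(\bar h-h)$ is negligible, (3) follows. ∎

## B Proof of Theorem 2

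Write $W(x)=W(x,\nu)$, $W^*=\inf W$ and $B=10^\kappa$. By (7) and $q^*\le\alpha\le1/10$,
$$W^*-1/T\le\psi(q^*)\le W^*\le J\alpha.$$
Let $\mathbb E_t$ denote expectation conditional on everything observed before $\xi_t$ is drawn, including $\nu_t$.

**Step 1: comparison points.** Choose $x'\in D$ with $W(x')\le W^*+1/(2T)$. The set $D$ is convex, and $W\le B$ on it. Contract the ball in Assumption 3 toward $x'$ by the factor $1/(2BT)$. This gives a ball in $D$ of radius $r'=r/(2BT)$ on which $W\le W^*+1/T$.

Let $y^0$ be its center, and let $y^i=y^0+r'e_i$ for $i=1,\dots,d$. For every $s\le\nu$ and $0\le i\le d$,
$$W(y^i,s)\le W(y^i)\le\min\{B,\ \psi(q^*)+2/T\}.\tag{12}$$

Put $z_t^i=A_t^{-1}(y^i-m_t)$, so that $|z_0^i|\le1$. If $|z_t^i|\le\rho$ for all $i$, every column of $A_t^{-1}$ has norm at most $2\rho/r'$. Hadamard's inequality then gives
$$\log\det A_t\ge-d\log(2\rho/r')\ge-dJ.\tag{13}$$

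**Step 2: the threshold.** Let $F_t=\mathbb E_tq(X_t,\nu_t)$. Call round $t$ *accurate* if $F_t\le0.13$ and either $\nu_t=\nu$ or $F_t\ge0.12$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the batch is uniformly within $1/200$ of the true one, except with probability $2e^{-2J^2/200^2}\le e^{-J}$. On this event the round is accurate. The lower bound on $F_t$ uses Assumption 2.

Define
$$\bar\ell_t=\mathbb E_t\psi(q(X_t,\nu_t)),\qquad g_t=\bar\ell_t-\psi(q^*).$$
If $\nu_t=\nu$, then $g_t\ge\Delta_t$ because $\psi'\ge1$. If the round is accurate and $\nu_t<\nu$, Jensen's inequality gives $g_t\ge\psi(0.12)-\psi(0.1)\ge1/50$. Thus every accurate round satisfies
$$0\le\Delta_t\le50g_t,\qquad\mathbf 1_{\{\nu_t<\nu\}}\le50g_t,\qquad\bar\ell_t\le g_t+J\alpha.\tag{14}$$

**Step 3: one update.** Call round $t$ *regular* if it is accurate and $|z_t^i|\le\rho$ for all $i$. Call $\xi_t$ *typical* if $|\xi_t|^2\le dJ^2$ and $|z_t^i\cdot\xi_t|\le J|z_t^i|$ for all $i$. The conditional probability that $\xi_t$ is not typical is at most $(4d+2)e^{-J^2/2}$.

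Fix $i$, omit it from the notation, and define
$$\Psi_t=\tfrac12|z_t|^2+MJ\rho\,\log\det A_t.$$
Consider a regular round with typical $\xi$, and drop the index $t$. With $S=w(\xi\xi^\top-I)$ and $a=\eta w\xi$,
$$z_{t+1}=e^{\gamma S}(z+a),\qquad\log\det A_{t+1}=\log\det A_t-\gamma\operatorname{tr}S.$$
Put $\beta=\eta wJ\sqrt d$. Then
$$|a|\le\beta,\qquad\gamma|Sz|\le2\beta,\qquad\|\gamma S\|\le\gamma MdJ^2\le\tfrac12.$$
Using $e^{2\gamma S}\preceq I+2\gamma S+4\gamma^2S^2$ and expanding,
$$\tfrac12|z_{t+1}|^2\le\tfrac12|z|^2+z\cdot a+\gamma z^\top Sz+18\beta^2.$$
Since $w^2\le Mw$, we obtain $\Psi_{t+1}-\Psi_t\le\eta Y_t$, where
$$Y_t=w\Big[z\cdot\xi+\frac{(z\cdot\xi)^2-|z|^2}{J\rho}-M(|\xi|^2-d)+18\eta dJ^2M\Big].$$

In a regular round, Proposition 1 applies to the function $\xi\mapsto W(m_t+A_t\xi,\nu_t)$. Together with (4) and (12), it gives
$$\mathbb E_tY_t\le-g_t+3/T+18\eta dJ^2M\,\bar\ell_t.\tag{15}$$

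**Step 4: concentration.** Let $Y_t^\circ=Y_t$ if the round is regular and $\xi_t$ is typical, and let $Y_t^\circ=0$ otherwise. Then
$$|Y_t^\circ|\le3J\rho\,w_t,\qquad\mathbb E_t(Y_t^\circ)^2\le9J^2\rho^2M\bar\ell_t.$$
In a regular round $\mathbb E_tY_t^2=O(M^2\rho^2)$, so Cauchy–Schwarz gives $|\mathbb E_tY_t-\mathbb E_tY_t^\circ|\le1/T$.

Set $\mu=16J\eta/\rho^2$, so that $\mu|Y_t^\circ|\le1$, and put $V_t=\mathbb E_tY_t^\circ+\mu\,\mathbb E_t(Y_t^\circ)^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\big(\mu\sum_{s\le t}(Y_s^\circ-V_s)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-J}$,
$$\eta\sum_{s\le t}Y_s^\circ\le\eta\sum_{s\le t}V_s+\frac{\rho^2}{16}\qquad\text{for all }t<T.\tag{16}$$

We have $M(18dJ^2+144J^3)\le J\rho/2$ and $\eta J\rho\le1$. Hence (14) and (15) show that in a regular round
$$V_t\le-g_t+\frac4T+\frac{\eta J\rho}2\bar\ell_t\le-\frac{g_t}2+\frac4T+\frac{\eta J^2\rho\alpha}2.\tag{17}$$

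**Step 5: induction.** With probability at least $1-1/T$, all rounds are accurate, all $\xi_t$ are typical, and (16) holds for all $d+1$ comparison points. We work on this event.

Round $0$ is regular. Suppose that rounds $0,\dots,t$ are regular. By (16), (17) and $\eta^2\alpha T\le d$,
$$\Psi_{t+1}+\frac\eta2\sum_{s\le t}g_s\le\frac12+\frac{\rho^2}{16}+4\eta+\frac{dJ^2\rho}2\le\frac{\rho^2}8.$$
By (13) and $\|\gamma S\|\le1/2$, we have $\log\det A_{t+1}\ge-2dJ$. Also $MJ\rho\cdot2dJ=2\rho^2/J\le\rho^2/8$. Therefore, for every $i$,
$$\frac12|z^i_{t+1}|^2+\frac\eta2\sum_{s\le t}g_s\le\frac{\rho^2}4.$$
The $g_s$ are nonnegative, so $|z_{t+1}^i|\le\rho$ and the induction continues. At the end,
$$G:=\sum_{t<T}g_t\le\frac{\rho^2}{2\eta}\le J\rho^3+\rho^2\sqrt{\alpha T/d}=\tilde O\big(d^3+d^{3/2}\sqrt{\alpha T}\big).$$
By (14), this proves the first assertion.

**Step 6: the output.** We show that $q(\hat x)-q^*=O(G/T)$. This is trivial if $G>T/100$. Otherwise, (14) shows that the set $I=\{t:\nu_t=\nu\}$ has at least $T/2$ elements.

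Let $t\in I$. By Markov's inequality, the convex set $\{q\le q^*+3\Delta_t\}$ has probability at least $2/3$ under $\mathcal N(m_t,A_tA_t^\top)$. It therefore contains $m_t$, and
$$q(m_t)\le q^*+3\Delta_t\le3F_t\le0.39.$$
The map $q\mapsto(1-q)^{-\kappa}$ has slope $O(1)$ on $[0,0.39]$, so $W(m_t)-W^*=O(\Delta_t)$. Its slope is everywhere at least one. Convexity of $W$ now gives
$$q(\hat x)-q^*\le W(\hat x)-W^*\le\frac1{|I|}\sum_{t\in I}\big(W(m_t)-W^*\big)=O(G/T).\qquad∎$$

## C Proof of Proposition 3

Both parts use the simulator (2), with $K$ the unit ball. Let $N$ be the number of simulations.

**(a)** We use Assouad's method. Put $\lambda=8\epsilon\le1/2$. For $\sigma\in\{\pm1\}^d$, let
$$f_\sigma(x)=\alpha\big(1-\lambda\,\sigma\cdot x/\sqrt d\big).$$
Assumptions 1–3 hold. On $K$ we have $1-\sigma\cdot x/\sqrt d\ge\frac12|x-\sigma/\sqrt d|^2$, and hence
$$q(x)-q^*\ge\frac{\alpha\lambda}{2d}\,\#\{i:\sigma_ix_i\le0\}.$$
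This inequality also holds outside $K$, where $q=1$.

Compare $\sigma$ with the vector obtained by flipping coordinate $i$. A query outside $K$ contributes no KL divergence. A query at $x\in K$ contributes at most
$$\frac{(2\alpha\lambda x_i/\sqrt d)^2}{\alpha/4}=\frac{16\alpha\lambda^2x_i^2}d.$$
By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between the two transcripts, averaged over $i$ and $\sigma$, is at most $\sqrt{8\alpha\lambda^2N}/d$.

If $N\le d^2/(128\alpha\lambda^2)$, this average is at most $1/4$. For uniform $\sigma$, the expected fraction of coordinates with $\sigma_i\hat x_i\le0$ is then at least $3/8$. The expected excess failure probability is at least $3\alpha\lambda/16>\epsilon\alpha$.

**(b)** Take a maximal set of points in the ball of radius $3/4$ with pairwise distances above $1/2$. By comparing volumes, it has at least $(3/2)^d$ elements. The balls of radius $1/4$ around these points are disjoint and lie in $K$.

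Choose one of the balls uniformly at random. Let $f=0$ on it and $f=1/10$ on the rest of $K$. All the sets $\{x:q(x,s)\le\beta\}$ are convex, and Assumptions 2 and 3 hold.

Until a query lands in the chosen ball, the transcript can be coupled to agree with the transcript for $f\equiv1/10$. In the latter run, the queries and the output meet at most $N+1$ of the balls. The success probability is therefore at most $(N+1)(2/3)^d$. ∎

## D Example: A Single VaR Baseline Can Stall

Fix $\alpha\le1/10$ and any rates $\eta,\gamma>0$. For $x\in\mathbb R$, let
$$R_x=\begin{cases}\min\{x,1\}&\text{with probability }1-\alpha/2,\\ -\Lambda-(1-2\epsilon)x&\text{with probability }\alpha/2,\end{cases}$$
where $\epsilon\le1/8$ and $\Lambda>0$ are chosen below. Both scenarios are concave in $x$, so $\Phi_\alpha$ is concave. It has slope $\epsilon$ on $[0,1]$ and is maximized at $x=1$.

Draw the decision as $m+\sigma\xi$, and let $\Phi(m,\sigma)$ be the CVaR of the resulting payoff. An LR estimator with a single VaR baseline estimates the gradient of this function. Consider the natural gradient flow
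$$\dot m=\eta\sigma^2\partial_m\Phi,\qquad\dot\sigma=\gamma\sigma^2\partial_\sigma\Phi,\qquad(m,\sigma)(0)=(0,1).$$

Define $t_0<0$ by $(1-\alpha/2)\mathsf N(t_0)=\alpha/2$. On the region $0\le m\le1/2$, $0<\sigma\le1$, the VaR lies in $[t_0,1)$, because the first scenario supplies at least half of the tail. As $\Lambda\to\infty$, the tail event therefore approaches the union of the second scenario and the event $\{\xi\le t_0\}$, with an error probability that vanishes uniformly on this region.

Differentiating (1) at its unique maximizer shows that, uniformly on the region,
$$\partial_m\Phi\to\epsilon,\qquad\partial_\sigma\Phi\to-c_\alpha,\qquad\text{where }c_\alpha=(1-\alpha/2)\varphi(t_0)/\alpha.$$

Choose $\epsilon=\min\{1/8,\gamma c_\alpha/(16\eta)\}$. Then take $\Lambda$ so large that $0\le\partial_m\Phi\le2\epsilon$ and $\partial_\sigma\Phi\le-c_\alpha/2$ throughout the region. Along the flow, $0\le\dot m\le-\dot\sigma/4$. Thus $m\le1/4$ for all time, although the optimum was initially only one standard deviation away.

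The single baseline counts exploration as risk, and the exploration vanishes before the mean reaches the optimum. To guarantee accuracy $\epsilon$, this flow needs $\eta/\gamma=\Omega(1/\epsilon)$. In Corollary 6, the ratio depends only polylogarithmically on $1/\epsilon$.
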